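# Privacy Leakage in Updating Systems with Many Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends the same time-stamped updates to $M$ monitors, each through its own server, and an adversary watches the transmission times on all $M$ links. With one monitor, a first-come first-served (FCFS) queue and a Random Accumulate-and-Dump (RAD) server of equal service rate are known to have the same maximal leakage rate. We ask how the leakage grows with $M$. For full-support arrivals and independently randomized servers with rates $\mu_1\ge\dots\ge\mu_M$ per slot, we obtain three different laws.

1. FCFS servers leak at rate $\max_k s_k(\mu_1+\dots+\mu_k)$, where $s_k(1+s_k)^{k-1}=1$, up to a relative error of at most $\sum_i\mu_i$. For equal rates $\mu$ this expression grows as $\mu\log M$.
2. RAD servers leak at a rate between $(1-o(1))\sigma$ and $2\sigma$ as $\sigma=(\sum_i\mu_i^2)^{1/2}\to0$. For equal rates, $\sigma=\mu\sqrt M$.
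3. Identical FCFS servers that thin their arrivals independently leak at rate $\Theta(\min\{1,\mu M^{1/3}\})$, provided $\mu$ is small and the admission probability is comparable to $\mu$.

We also find the exact leakage rate of periodic dumping with a common period and arbitrary phases. As consequences, thinning can increase leakage, and two monitors suffice to reverse the age-leakage ranking of FCFS and RAD at some operating points.

## I. Introduction

A sensor in a smart home often has several subscribers. A motion detector may report to a thermostat, a security service and the phones of the occupants. Each subscriber wants fresh data, as measured by the age of information (AoI) [4]. Each link also exposes packet times, from which an eavesdropper can learn about activity in the home. Random delays obscure these times on any one link, but an eavesdropper who hears all the links can compare them.

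Sathyavageeswaran, Yates, Sarwate and Mandayam [1] studied a single link, using the maximal leakage of Issa, Wagner and Kamath [3] as the privacy measure. They showed that an FCFS queue and a one-packet RAD server, each transmitting with probability $\mu$ per slot, both leak at rate $\log(1+\mu)$. On one link, therefore, keeping old updates gives no privacy and only adds age. In this paper we ask whether that conclusion survives when the source has many monitors.

The follow-up [2] optimizes over classes of service and dump-time distributions, again for one link. For several links, the best earlier upper bound we know of is the composition inequality of [3]. It adds the leakages of the links, so it grows linearly in $M$ until it reaches one bit per slot. Wu et al. [5] proved that repeated observation of a fixed finite secret drives the leakage to its ceiling exponentially fast. Here the secret is an entire arrival process, and its length tends to infinity before $M$ grows. Related work treats the Shannon capacity of queues [6], [7], timing channels with many particles [8], and age in multicast networks [9].

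Maximal leakage is the logarithm of Shtarkov's sum [10]. Entropy bounds on this sum, including cube-root rates for monotone classes, are familiar in sequential prediction [11]–[13]. We use that approach in our analysis of thinning.

Our contribution is to show that policies which leak equally on one link behave very differently on many. The table gives the leakage rates for full-support arrivals and independent servers with equal parameters.

| Policy | Leakage rate | Conditions |
|---|---|---|
| FCFS | between $(1-M\mu)c_M\mu$ and $c_M\mu$, with explicit $c_M\sim\log M$ | bounds meet as $M\mu\to0$ |
| FCFS with thinning | $\Theta(\min\{1,\mu M^{1/3}\})$ | small $\mu$, admission probability $\Theta(\mu)$ |
| RAD | between $\log\big(1+\sqrt{1-(1-\mu^2)^M}\big)$ and $2\mu\sqrt M$ | ratio tends to 2 as $\mu\sqrt M\to0$ |
| Periodic dumping | $(d/\tau)\log\beta_d$, with explicit $\beta_d$ and $d\log\beta_d\sim2\log d$ | period $\tau$, $d$ distinct phases |

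The FCFS and RAD results also cover unequal rates. In particular, a sufficiently slow second FCFS link adds nothing to the leakage rate, whereas a second RAD link always adds to it.

## II. System Model and Paper Overview

Time is slotted. If $X_t=1$, a copy of a new update reaches each of the servers $1,\dots,M$ at the start of slot $t$. Each server may then transmit one stored update to its monitor in that slot. All buffers start empty. We write $[M]=\{1,\dots,M\}$ and let $Y_t\subseteq[M]$ be the set of servers that transmit in slot $t$. The adversary observes $Y^n$ but not the contents of the packets. Logarithms are natural.

Section III derives the leakage rates, and Section IV compares the policies at equal age. One longer proof is deferred to the Appendix.

### A. Information Leakage

We assume that $X^n$ has full support $\{0,1\}^n$, as it does for Bernoulli arrivals of rate $\lambda\in(0,1)$.

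**Definition 1** (Issa et al. [3]). The maximal leakage is $\mathcal L(X^n\to Y^n)=\log Z_n$, where
$$Z_n=\sum_{y^n}\max_{x^n}P(y^n\mid x^n).$$

The leakage rate is $\Lambda=\limsup_n n^{-1}\log Z_n$. All our lower bounds also hold for the lower limit.

We use the following facts from [3]. Maximal leakage obeys the data processing inequality, and it is subadditive over conditionally independent observations. With full support it is at least $I(X^n;Y^n)$ for every input distribution, and at most $n\log2$.

### B. Server Policies

We use the policies of [1], with independent randomness at different servers. All service rates lie in $(0,1)$.

- **Memoryless with Bernoulli Thinning (MBT).** Server $i$ keeps each arrival with probability $\alpha$ and appends it to a queue. In each slot in which the queue is nonempty, it transmits the oldest update with probability $\mu_i$. We call the case $\alpha=1$ **FCFS**.
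- **Random Accumulate-and-Dump (RAD).** Server $i$ has a one-packet buffer, which every arrival overwrites. In each slot in which the buffer is full, it transmits and empties the buffer with probability $\mu_i$.
- **Deterministic Accumulate-and-Dump (DAD).** The buffer is as in RAD. Server $i$ transmits its content, if any, in the slots of one residue class modulo $\tau$, called its phase.

### C. Age of Information

The age at a monitor is the time since its freshest received update was generated. Each monitor sees a single-server system. For Bernoulli arrivals of rate $\lambda$, its average age is therefore given by the formulas in [1], the first of which is due to Kosta et al. [14] and requires $\alpha\lambda<\mu$:
$$\Delta_{\rm MBT}=\frac1{\alpha\lambda}+\frac{1-\alpha\lambda}{\mu-\alpha\lambda}-\frac{\alpha\lambda}{\mu^2}+\frac{\alpha\lambda}{\mu},\qquad
\Delta_{\rm RAD}=\frac1\lambda+\frac1\mu,\qquad
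\Delta_{\rm DAD}=\frac1\lambda+\frac{\tau+1}2. \tag{1}$$

## III. Maximal Leakage

Let $B$ be a random subset of $[M]$ that contains each $i$ independently with probability $\mu_i$. For FCFS and RAD servers, the pair $(x^n,y^n)$ determines the buffer occupancies. Let $I_t$ be the set of servers that are empty in slot $t$ after any arrival has been stored. Call $x^n$ *feasible* for $y^n$ if $y_t\cap I_t=\emptyset$ for all $t$. An infeasible input has likelihood zero, and a feasible one has
$$P(y^n\mid x^n)=\prod_{t=1}^n\Big[\mathbb P(B=y_t)\prod_{i\in I_t}(1-\mu_i)^{-1}\Big]. \tag{2}$$

We extend the *just-in-time* input of [1] to several servers. Let $E$ be the set of servers that are empty just before slot $t$, and put $x_t=1$ exactly when $y_t\cap E\neq\emptyset$. This input is always feasible. Its factor in (2) for slot $t$ is
$$\mathbb P(B\setminus E=y_t)\ \text{ if }y_t\cap E=\emptyset,\qquad \mathbb P(B=y_t)\ \text{ otherwise}. \tag{3}$$

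### A. FCFS Servers

**Lemma 1.** For FCFS servers, the just-in-time input maximizes $P(y^n\mid x^n)$ for every $y^n$.

*Proof.* Let $A(t)$ count the arrivals, and $D_i(t)$ the transmissions of server $i$, in slots $1,\dots,t$. An input is feasible exactly when $A(t)\ge\max_iD_i(t)$ for all $t$. In that case $I_t=\{i:A(t)=D_i(t-1)\}$. The just-in-time input has $A(t)=\max_iD_i(t)$. It therefore makes every $I_t$ as large as possible, which maximizes (2). ∎

Let $s_k\in(0,1]$ be the root of
$$s(1+s)^{k-1}=1 .$$
The sequence $s_k$ is decreasing, with $s_1=1$ and $s_2=(\sqrt5-1)/2$.

**Theorem 1.** For FCFS servers with rates $\mu_1\ge\dots\ge\mu_M$, put $m_k=\mu_1+\dots+\mu_k$. Then
$$\max_{k\le M}s_km_k(1-m_k)\ \le\ \Lambda\ \le\ \max_{k\le M}\sum_{i=1}^k\log(1+s_k\mu_i)\ \le\ \max_{k\le M}s_km_k .$$

*Proof.* Under the just-in-time input, the vector $q$ of queue lengths between slots always has a zero entry. Write $E=\{i:q_i=0\}$. On functions of such vectors, define the positive operator
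$$(Tf)(q)=\mathbb E\,f(q-\mathbf 1_{B\setminus E})+\mathbb E\big[f(q+\mathbf 1_{[M]}-\mathbf 1_B);\,B\cap E\ne\emptyset\big].$$
By Lemma 1 and (3), $Z_n=(T^n1)(0)$.

For a set $S$ of $k\ge1$ servers, put $s=s_k$ and
$$w=(1+s)^{-k}=\frac s{1+s},\qquad \psi_S(q)=(1+s)^{-\sum_{i\in S}q_i},\qquad G_S=\prod_{i\in S}(1+s\mu_i).$$
Let $g=\prod_{i\in S\cap E}(1+s\mu_i)$ and $h=\prod_{i\in E}(1-\mu_i)$. The two terms of $T\psi_S$ are $\psi_SG_S/g$ and $\psi_Sw(G_S-hG_S/g)$. Hence
$$T\psi_S=G_S\,\psi_S\cdot\frac{1+w(g-h)}{g}. \tag{4}$$

*Upper bound.* Suppose first that $E\subseteq S$, and let $u=\sum_{i\in E}\mu_i$. Then $g\ge1+su$ and $h\ge1-u$. Since $(1-w)s=w$, we get $(1-w)g+wh\ge1$. Thus the fraction in (4) is at most 1.

Otherwise there is some $i\in E\setminus S$. The fraction is then at most 2. Also $\psi_S(q)\le\psi_{S\cup\{i\}}(q)$, because $q_i=0$ and $s_{k+1}<s_k$.

With $G=\max_SG_S$, both cases give
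$$T\psi_S\le G\Big(\psi_S+2\sum_{i\notin S}\psi_{S\cup\{i\}}\Big).$$
Since $q$ has a zero entry, $1\le\sum_i\psi_{\{i\}}$. When we iterate the last display $n$ times, the set $S$ can grow at most $M-1$ times. So $Z_n$ is at most $G^n$ times a polynomial in $n$, and $\Lambda\le\log G$. Among sets of size $k$, the largest $G_S$ occurs at $S=[k]$.

*Lower bound.* By data processing we may delete all but the $k$ fastest servers. Take $S=[k]$, so that $E\subseteq S$ always. Since $g\le e^{su}$ and $h\le e^{-u}$, the fraction in (4) is at least
$$\phi(u)=w+e^{-su}(1-we^{-u}).$$
We have $\phi(0)=1$, $\phi(u)\ge e^{-su}$ and $\phi'(u)=-se^{-su}(1-e^{-u})$. Therefore $(\log\phi)'(u)\ge-su$, and $\phi(u)\ge e^{-sm_k^2/2}$ for $u\le m_k$. As $\psi_S\le1$ and $\psi_S(0)=1$, iterating (4) gives
$$\Lambda\ge\sum_{i\le k}\log(1+s\mu_i)-\frac{sm_k^2}2\ge sm_k-sm_k^2 .\qquad∎$$

The outer bounds differ by a relative error of at most $m_M$. They therefore coincide in the limit where slots become short and service rates per unit time stay fixed. For equal rates, the limit of $\Lambda/\mu$ as $\mu\to0$ is
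$$c_M=\max_{k\le M}ks_k,\qquad c_1=1,\quad c_2=\sqrt5-1,\quad c_3\approx1.397 .$$
The equation $(k-1)\log(1+s_k)=\log(1/s_k)$ gives $ks_k\sim\log k$, and substituting this back gives
$$c_M=\log M-\log\log M+o(1).$$

Theorem 1 also shows that a slow link can be free. Suppose $M=2$ and
$$\frac1{\mu_2}\ge1+\frac{1+\sqrt5}{2\mu_1}.$$
Then $(1+s_2\mu_1)(1+s_2\mu_2)\le1+\mu_1$. The first link alone leaks $\log(1+\mu_1)$ by [1], so $\Lambda=\log(1+\mu_1)$ exactly.

### B. RAD Servers

Lemma 1 fails for RAD servers once $M\ge2$. Consider $M=2$ and $y^n=(\{1\},\{2\},\{1\},\emptyset,\dots,\emptyset)$. The just-in-time input $(1,0,1,0,\dots)$ leaves server 2 holding an update that it never sends, so its likelihood decays exponentially in $n$. The input $(1,1,0,0,\dots)$ leaves both servers empty after slot 3, so its likelihood does not decay.

Nevertheless, the just-in-time likelihoods can be summed at an exactly computable exponential rate, and this rate has the right order.

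**Theorem 2.** For RAD servers, put $\sigma^2=\sum_i\mu_i^2$ and $r^2=1-\prod_i(1-\mu_i^2)$, with $\sigma,r>0$. Then
$$\log(1+r)\le\Lambda\le\sigma+\log(1+\sigma)\le2\sigma .$$

*Proof. Lower bound.* By (3), the just-in-time likelihoods sum to $(T^n1)([M])$, where now
$$(Tf)(E)=\mathbb E\,f(E\cup B)+\mathbb E\big[f(B);\,B\cap E\neq\emptyset\big].$$
Let $p(E)=\mathbb P(B\cap E\ne\emptyset)$, so that $T1=1+p$. If $B'$ is an independent copy of $B$, then
$$(Tp)(E)=p(E)+\mathbb P(B'\cap E=\emptyset,\,B\cap B'\neq\emptyset)+\mathbb P(B\cap E\neq\emptyset,\,B\cap B'\ne\emptyset).$$
By the symmetry between $B$ and $B'$, the last two terms sum to $\mathbb P(B\cap B'\neq\emptyset)=r^2$. Hence
$$T(r+p)=(1+r)(r+p).$$
Since $r\le r+p\le2$, we obtain $Z_n\ge\frac r2(1+r)^n$.

*Upper bound.* Let $K_t$ be the union of the longest run $y_{t'},\dots,y_t$ of pairwise disjoint sets ending at slot $t$, with $K_0=\emptyset$. Take a feasible input, and suppose its last arrival up to slot $t$ is in slot $v$. Then $y_v,\dots,y_t$ are pairwise disjoint, and
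$$I_t=y_v\cup\dots\cup y_{t-1}\subseteq K_t\setminus y_t .$$
This applies to every slot from the first transmission onward. Earlier slots contribute factors of at most 1 to (2). Summing over the slot of the first transmission gives $Z_n\le1+\sum_{j=1}^nW_j$, where
$$W_j=\mathbb E\prod_{t=1}^j\ \prod_{i\in K_t\setminus B_t}(1-\mu_i)^{-1}.$$
Here the $B_t$ are independent copies of $B$, and $K_t$ is computed from them.

Put $\theta_i=\mu_i/\sigma$ and $F(K)=\prod_{i\in K}(1+\theta_i)$. Since $F\ge1=F(\emptyset)$, it suffices to prove
$$\mathbb E\Big[F(K_t)\prod_{i\in K_t\setminus B_t}(1-\mu_i)^{-1}\,\Big|\,B_1,\dots,B_{t-1}\Big]\le e^\sigma(1+\sigma)F(K_{t-1}). \tag{5}$$

Relabel the servers so that $K_{t-1}=[k]$, listed from the most recent transmission to the least recent, with ties broken arbitrarily. If $j$ is the first member of $[k]$ that lies in $B_t$, then $K_t\setminus B_t\subseteq[j-1]$. If there is no such member, then $K_t\setminus B_t\subseteq[k]$.

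Let $P_j=\prod_{i\le j}(1+\theta_i)$ and $G_j=\prod_{i\le j}(1+\mu_i\theta_i)$. In each case, the probability that the preceding servers are absent from $B_t$ cancels their factors $(1-\mu_i)^{-1}$. So the left side of (5) is at most $G_MV_k$, where
$$V_k=\sum_{j=1}^k\frac{\mu_jP_j}{G_j}+\frac{P_k}{G_k}.$$
We have $V_0=1$ and
$$V_j-V_{j-1}=\frac{(\mu_j+\theta_j)P_{j-1}}{G_j}\le(1+\sigma)(P_j-P_{j-1}).$$
Thus $V_k\le(1+\sigma)P_k$. Finally, $G_M\le\exp(\sum_i\mu_i\theta_i)=e^\sigma$, which proves (5). ∎

Since $r^2\ge1-e^{-\sigma^2}$ and $\Lambda\le\log2$, we have $\Lambda=\Theta(\min\{1,\sigma\})$ with absolute constants. The lower bound is $(1-o(1))\sigma$ as $\sigma\to0$. It is exact for $M=1$, and for $M\ge2$ it strictly exceeds the leakage rate of any single link.

Informally, the square root is a birthday effect. Two transmissions by one RAD server prove that an update arrived between them, and some server repeats after about $\sqrt M$ transmissions. Two transmissions by an FCFS server prove no such thing, since both updates may have been waiting in its queue.

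### C. MBT Servers

On one link, thinning cannot increase the leakage, because data processing gives $\Lambda\le\log(1+\min\{\alpha,\mu\})$. (The rate $\log(1+\mu)$ stated for MBT in [1] is thus exact for $\alpha=1$, but in general it is only an upper bound.)

With many links, thinning can have the opposite effect. We consider $\alpha$ comparable to $\mu$. This is the case in which a source of fixed rate $\lambda$ feeds a slow queue held at a fixed load $\alpha\lambda/\mu$. Fix an integer $\kappa\ge1$, and assume
$$\mu_1=\dots=\mu_M=\mu\le\frac1{6\kappa},\qquad \frac\mu\kappa\le\alpha\le\kappa\mu. \tag{6}$$

**Lemma 2.** Assume (6), and consider a block of $N=\lfloor1/\mu\rfloor$ slots with arbitrary fixed initial queue lengths. Suppose the adversary sees all transmissions in the block and the number of updates each server admits in it. Then the maximal leakage about the inputs of the block is at most $C_0M^{1/3}$, where $C_0$ depends only on $\kappa$.

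The proof is in the Appendix.

**Theorem 3.** For MBT servers satisfying (6), there are constants $c,C>0$, depending only on $\kappa$, such that for all $M$,
$$c\min\{1,\mu M^{1/3}\}\le\Lambda\le C\min\{1,\mu M^{1/3}\}.$$

*Proof. Upper bound.* Divide time into blocks of $N$ slots and reveal the admission counts of every block. This cannot reduce the leakage. Past observations now determine the queue lengths at the start of each block, so the likelihood factors over blocks.

Maximize each factor separately, and sum over the observations from the last block to the first. Lemma 2 gives $\log Z_{jN}\le jC_0M^{1/3}$. Since $Z_n$ is nondecreasing, $\Lambda\le2C_0\mu M^{1/3}$. We also have $\Lambda\le\log2$.

*Lower bound.* Put $h=\lceil M^{-1/3}/(6\kappa\mu)\rceil$ and $\ell=6\kappa h$, so that $M^{-1/3}\le\mu\ell\le2$. Divide time into frames of $\ell$ slots, and let $U_1,U_2,\dots$ be independent fair bits. If $U_j=1$, updates arrive in the first $h$ slots of frame $j$. There are no other arrivals. We bound the mutual information for this input.

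With the admission and service coins fixed, queue lengths and transmissions are nondecreasing in the input and in the initial queue length. Let $b_j$ be the probability that a given queue is nonempty at the start of frame $j$ when all bits equal 1. The queue starts empty, so $b_j$ is nondecreasing in $j$.

The expected number of its transmissions in frame $j$ is at least $b_j(1-(1-\mu)^\ell)\ge b_j\mu\ell/3$. The expected number of admissions per frame is $\alpha h$. Comparing long-run averages gives
$$\sup_jb_j\le\frac{3\alpha h}{\mu\ell}\le\frac12 .$$
Hence, whatever the earlier bits, a queue is empty at the start of a frame with probability at least $1/2$.

Fix the values of $U^{j-1}$. Let $p_u$ be the probability that a given server transmits during the first $2h$ slots of frame $j$ when $U_j=u$. Then $p_1\le2\mu h$. Suppose the server starts the frame empty, has a successful admission coin in the first $h$ slots, and has a successful service coin in the next $h$. It then transmits if $U_j=1$ and does not if $U_j=0$. By monotonicity,
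$$p_1-p_0\ge\tfrac12\big(1-(1-\alpha)^h\big)\big(1-(1-\mu)^h\big)\ge\frac{(\mu h)^2}{18\kappa}.$$
Since $\mu h\ge M^{-1/3}/(6\kappa)$, there is a $c_1>0$, depending only on $\kappa$, such that
$$(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac{(p_1-p_0)^2}{4p_1}\ge\frac{2c_1}M .$$

Given $U^j$, these transmission events are independent across the servers. Their joint laws under $U_j=0$ and $U_j=1$ have Bhattacharyya coefficient at most $(1-c_1/M)^M\le e^{-c_1}$. Their total variation distance is therefore at least $1-e^{-c_1}$. By Pinsker's inequality,
$$I(U_j;Y^n\mid U^{j-1})\ge c_2:=\tfrac12(1-e^{-c_1})^2$$
for each complete frame. The chain rule gives $\Lambda\ge c_2/\ell$, and $\ell\le M^{-1/3}/\mu+6\kappa$. ∎

Compare this with the bound $c_M\mu$ for unthinned queues. When $M$ is large and at most $\mu^{-3}$, independent thinning as in (6) multiplies the leakage rate by at least a constant times $M^{1/3}/\log M$. Independence is essential here. If the servers share one admission coin, data processing gives $\Lambda\le\log(1+\alpha)$ for every $M$.

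### D. DAD Servers

**Theorem 4.** Suppose the DAD servers have common period $\tau$ and use $d$ distinct phases. Then
$$\Lambda=\frac d\tau\log\beta_d,$$
where $\beta_d>1$ solves $\beta^{d-1}(\beta-1)^2=1$.

*Proof.* The output is a function of the input, so $Z_n$ is the number of possible outputs. Let $t_1<t_2<\cdots$ be the slots in which some server is due to transmit, and put $t_0=0$. Then $t_{j+d}=t_j+\tau$ for $j\ge1$. Let $V_j$ indicate an arrival in $(t_{j-1},t_j]$, with $V_j=0$ for $j\le0$. The servers due at $t_j$ transmit exactly when $\max(V_{j-d+1},\dots,V_j)=1$.

The possible outputs therefore correspond to the binary words of length $dn/\tau+O(d)$ in which every run of ones has length at least $d$, except possibly a run that ends the word. Indeed, a run occupying positions $j,\dots,j'$ is produced by setting $V=1$ in positions $j,\dots,\max\{j,j'-d+1\}$.

Decompose a word into alternating runs of zeros and ones, as in Shannon's count of constrained sequences [17]. The number of words grows by the factor $\beta$ per symbol, where
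$$\Big(\sum_{i\ge1}\beta^{-i}\Big)\Big(\sum_{i\ge d}\beta^{-i}\Big)=1 .$$
This is the stated equation. ∎

For $d=1$ we recover the rate $(\log2)/\tau$ of [1]. As $d\to\infty$, $d\log\beta_d\sim2\log d$.

## IV. Maximal Leakage vs Average AoI

We now take Bernoulli arrivals and give every monitor the same average age. The first comparison shows that the ranking of FCFS and RAD can change as soon as there is a second monitor.

**Corollary 1.** Let $\lambda\le0.01$. Compare FCFS servers of rate $4\lambda$ with RAD servers that achieve the same average age. For $M=1$, RAD has the smaller leakage rate. For $M=2$, FCFS has the smaller leakage rate.

*Proof.* By (1), the RAD rate $\mu'$ satisfies $1/\mu'=13/(48\lambda)-1/12$. Hence $48\lambda/13<\mu'<4\lambda$, which settles the case $M=1$.

For $M=2$, Theorem 1 gives $\Lambda_{\rm FCFS}\le4(\sqrt5-1)\lambda<4.95\lambda$. In Theorem 2 we have $r=\mu'\sqrt{2-\mu'^2}>5.2\lambda$. So $\Lambda_{\rm RAD}\ge\log(1+5.2\lambda)>5.06\lambda$. ∎

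For a source of fixed rate, the gaps grow with the number of monitors.

**Corollary 2.** Fix $\lambda\in(0,1)$, and let the target age $\Delta$ be sufficiently large in terms of $\lambda$. Tune the RAD servers, and MBT servers with load $\alpha\lambda/\mu=1/2$, to have average age $\Delta$. Give the DAD servers arbitrary phases and the largest period whose age is at most $\Delta$. Then, for $1\le M\le\Delta^2$,
$$\Lambda_{\rm DAD}=O\Big(\frac{\log(1+M)}\Delta\Big),\qquad
\Lambda_{\rm MBT}=\Theta\Big(\frac{M^{1/3}}\Delta\Big),\qquad
\Lambda_{\rm RAD}=\Theta\Big(\frac{M^{1/2}}\Delta\Big),$$
with constants depending only on $\lambda$.

*Proof.* By (1), the RAD rate is $1/(\Delta-1/\lambda)$, the MBT rate is $7/(2\Delta+1)$, and $\tau=\lfloor2\Delta-2/\lambda\rfloor-1$. Condition (6) holds for large $\Delta$ with $\kappa=\max\{2,\lceil1/(2\lambda)\rceil\}$. Apply Theorems 2–4, using $d\le M$. ∎

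## V. Conclusions and Future Work

The leakage of one link does not determine the leakage of many copies of it. In the regimes treated here, the leakage rate grows logarithmically in the number of monitors for FCFS queues, as its cube root for independently thinned queues, and as its square root for RAD servers. Periodic dumping with a common period loses at most a logarithmic factor, even when the servers do not align their phases.

Several questions remain. For RAD we have located $\Lambda/\sigma$ asymptotically between 1 and 2, but we have not found its value. The FCFS formula becomes exact as slots shrink, and we have no exact expression for general slot lengths. Theorem 3 does not describe the transition from $\alpha=\Theta(\mu)$ to $\alpha=1$. Finally, the dithered schedules that are optimal among dumping policies on one link [2] drift apart when they are randomized independently. It would be useful to know which schedules replace them when $M$ is large.

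## Appendix: Proof of Lemma 2

A *bracket* $[l,u]$ is the set of functions lying between $l$ and $u$. Its $L^2(Q)$ size is $\|u-l\|_{L^2(Q)}$. For $l\ge0$, its *Hellinger size* is $(\sum(\sqrt u-\sqrt l)^2)^{1/2}$. We use three published results, in which $K$ is an absolute constant.

**(F1)** [15, Thm. 2.7.5]. For every probability measure $Q$ on $\mathbb R$, the nondecreasing functions $\mathbb R\to[0,1]$ are covered by at most $e^{K/\epsilon}$ brackets of $L^2(Q)$ size at most $\epsilon$.

For the other two, let $\mathcal F$ be a finite class of functions with $\mathbb E_Qf=0$, $|f|\le b$ and $\mathbb E_Qf^2<\rho^2$. Let $R=\max_{f\in\mathcal F}\sum_{i=1}^Mf(\omega_i)$, where the $\omega_i$ are i.i.d. with law $Q$.

**(F2)** [15, Lemma 3.4.2]. Suppose $\mathcal N(\epsilon)$ brackets of $L^2(Q)$ size at most $\epsilon$ cover $\mathcal F$, and put $\Gamma=\int_0^\rho\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon$. Then $\mathbb ER\le K(\sqrt M\,\Gamma+b\Gamma^2/\rho^2)$.

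**(F3)** [16]. We have $\log\mathbb Ee^{R}\le\mathbb ER+(e^b-1-b)(M\rho^2/b^2+2\mathbb ER/b)$.

### A. From Brackets to Leakage

The first step is an entropy bound on Shtarkov's sum, in the tradition of [11]–[13].

**Lemma 3.** Let $\mathcal P$ be a finite family of PMFs on a finite set, and let $H\ge1$. Suppose that for every $\epsilon\in(0,1]$, $\mathcal P$ is covered by at most $e^{H/\epsilon}$ brackets of Hellinger size at most $\epsilon$. Then
$$\log\sum_{\omega_1,\dots,\omega_M}\max_{p\in\mathcal P}\prod_{i=1}^Mp(\omega_i)=O(HM^{1/3}),$$
with an absolute implied constant.

*Proof.* Put $\delta=M^{-1/3}$. Partition $\mathcal P$ into at most $e^{HM^{1/3}}$ cells, each contained in a bracket of Hellinger size at most $\delta$. It suffices to prove the bound for one cell.

Let $u$ be the pointwise maximum over the cell, and put $z=\sum u$ and $Q=u/z$. Then $z\le(1+\delta)^2\le4$. For $p$ in the cell, define $f_p=p/Q-1$ on the support of $Q$. We have $\mathbb E_Qf_p=0$ and $|f_p|\le3$. Also,
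$$\mathbb E_Qf_p^2\le\mathbb E_Q(z-p/Q)^2=z\sum\frac{(u-p)^2}u\le4z\delta^2\le16\delta^2 .$$

By the same calculation, a bracket $[l',u']$ of Hellinger size $\epsilon$ yields the bracket $[\min(l',u)/Q-1,\ \min(u',u)/Q-1]$ of $L^2(Q)$ size at most $4\epsilon$. So (F2) applies with $b=3$, $\rho=5\delta$ and $\Gamma=O(\sqrt{H\delta})$. It gives $\mathbb ER=O(HM^{1/3})$.

Since $1+f\le e^f$, the sum for the cell is at most $\mathbb Ee^R$. By (F3), $\log\mathbb Ee^R=O(HM^{1/3})$. ∎

### B. Brackets for One Queue

From here on, $\lesssim$ hides constants depending only on $\kappa$. Consider one server with initial queue length $q$ and block input $x\in\{0,1\}^N$. Let $p_x(y,k\mid q)$ be the probability that it admits $k$ updates and has transmission sequence $y\in\{0,1\}^N$.

**Lemma 4.** Assume (6). There is an $H\ge1$, depending only on $\kappa$, with the following property. For each $\epsilon\in(0,1]$, the inputs can be divided into at most $e^{H/\epsilon}$ classes such that, for every class and every $q$, the PMFs $p_x(\cdot\mid q)$ of that class lie in one bracket of Hellinger size at most $\epsilon$.

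*Proof.* We write out the likelihood, bracket it, and bound the size of the bracket in two parts.

*The likelihood.* Let $A(t)$ and $D(t)$ be the partial sums of $x$ and $y$, and write $|y|=D(N)$. For $j\in[N]$, let $a(j)$ be the slot of the $j$th arrival, or $N+1$ if there is none.

Let $J$ be the set of indices of the admitted arrivals. It is compatible with $(y,k)$ exactly when it belongs to
$$\mathcal J(A)=\big\{J\subseteq[N]:\ |J|=k,\ \ |J\cap[A(t)]|\ge r_t\text{ for all }t\in\mathcal T\big\}.$$
Here $\mathcal T=\{t:y_t=1,\ D(t)>q\}\cup\{N\}$. The thresholds are $r_t=D(t)-q$ for $t<N$, and $r_N=\max\{k,D(N)-q\}$.

The number of slots in which the queue is nonempty but does not transmit is
$$b(J,a)=\#\big\{t\in[N]:\ y_t=0,\ \ q+\#\{j\in J:a(j)\le t\}>D(t)\big\}.$$
This is nonincreasing in each $a(j)$. With $\nu=\mu^{|y|}(\alpha/(1-\alpha))^k$, we have
$$p_x(y,k\mid q)=\nu\sum_{J\in\mathcal J(A)}(1-\alpha)^{A(N)}(1-\mu)^{b(J,a)}. \tag{7}$$
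We will use the following consequences of (6):
$$\sum_y(2\mu)^{|y|}\le e^2,\qquad \Big(\frac\alpha{1-\alpha}\Big)^k\binom Nk\le\frac{(2\kappa)^k}{k!}. \tag{8}$$

*The brackets.* Apply (F1) to $(a-1)/N$ with the uniform measure on $[N]$. Apply it also to $\sqrt{A/N}$, with the average of the uniform measure and the point mass at $N$. Clip the resulting bounds on $A$ and $a$ to $[0,N]$ and $[1,N+1]$, and round them inward to integers.

This divides the inputs into $e^{O(1/\epsilon)}$ classes, independently of $q$. In each class, $A^-\le A\le A^+$ and $a^-\le a\le a^+$, where
$$\gamma(N)+\frac1N\sum_t\gamma(t)\le\epsilon^2,\qquad\frac1N\sum_j\eta_j^2\le\epsilon^2, \tag{9}$$
with
$$\gamma(t)=\frac{\big(\sqrt{A^+(t)}-\sqrt{A^-(t)}\big)^2}N,\qquad \eta_j=\frac{a^+(j)-a^-(j)}N .$$

Put $\mathcal J^\pm=\mathcal J(A^\pm)$ and $w^\pm(J)=(1-\alpha)^{A^\mp(N)}(1-\mu)^{b(J,a^\pm)}$. Then $\mathcal J^-\subseteq\mathcal J(A)\subseteq\mathcal J^+$ and $e^{-2\kappa-2}\le w^-\le w^+\le1$. Define three functions of $(y,k)$:
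$$l=\nu\sum_{J\in\mathcal J^-}w^-(J),\qquad v=\nu\sum_{J\in\mathcal J^+}w^-(J),\qquad u=\nu\sum_{J\in\mathcal J^+}w^+(J).$$
By (7), $l\le p_x\le u$ throughout the class. We show that $[v,u]$ and $[l,v]$ both have Hellinger size $\lesssim\epsilon$. The triangle inequality and a rescaling of $\epsilon$ then complete the proof.

*The size of $[v,u]$.* A slot counted by $b(J,a^-)$ but not by $b(J,a^+)$ lies in $[a^-(j),a^+(j))$ for some $j\in J$. Hence
$$\sqrt{w^+}-\sqrt{w^-}\le\tfrac12\log\frac{w^+}{w^-}\le\alpha\big(A^+(N)-A^-(N)\big)+\sum_{j\in J}\eta_j\le2\kappa\epsilon+\sum_{j\in J}\eta_j .$$
By the triangle inequality in $\ell^2$, the Cauchy–Schwarz inequality and (9),
$$(\sqrt u-\sqrt v)^2\le\nu\sum_{|J|=k}\big(\sqrt{w^+}-\sqrt{w^-}\big)^2\lesssim\nu\binom Nk(1+k^2)\epsilon^2 .$$
By (8), the sum over $(y,k)$ is $\lesssim\epsilon^2$.

*The size of $[l,v]$.* We may assume that $k\ge1$ and $\mathcal J^+\neq\emptyset$, since otherwise $l=v$. Then all $r_t\ge1$, so each $J\in\mathcal J^+$ meets $[A^+(t)]$ for every $t\in\mathcal T$. It follows that
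$$|\mathcal J^+|\le\binom Nk\frac{kA^+(t)}N\qquad(t\in\mathcal T). \tag{10}$$

The family $\mathcal J^+$ is closed under replacing an element of $J$ by a smaller index not in $J$. So the fraction of its members that contain $j$ is nonincreasing in $j$. These fractions sum to $k$. Consequently, the fraction of members that meet $(A^-(t),A^+(t)]$ is at most $k(A^+(t)-A^-(t))/A^+(t)$.

Every member of $\mathcal J^+\setminus\mathcal J^-$ meets this interval for some $t\in\mathcal T$. Using Cauchy–Schwarz and then (10), we get
$$\frac{|\mathcal J^+\setminus\mathcal J^-|^2}{|\mathcal J^+|}\le|\mathcal J^+|\,k^2|\mathcal T|\sum_{t\in\mathcal T}\Big(\frac{A^+(t)-A^-(t)}{A^+(t)}\Big)^2\le4k^3\binom Nk|\mathcal T|\sum_{t\in\mathcal T}\gamma(t).$$
Since $|\mathcal T|\le2^{|y|}$ and $e^{-2\kappa-2}\le w^-\le1$,
$$(\sqrt v-\sqrt l)^2\le\frac{(v-l)^2}v\lesssim\nu\,2^{|y|}k^3\binom Nk\Big(\gamma(N)+\sum_ty_t\gamma(t)\Big).$$
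By (8) and (9), the sum over $(y,k)$ is $\lesssim\gamma(N)+2\mu\sum_t\gamma(t)\le2\epsilon^2$. ∎

### C. Unequal Initial Queues

Fix the initial queue lengths $q_1,\dots,q_M$. The servers need not be identically distributed, so one more step is needed before Lemma 3 applies. For $S\subseteq[M]$, let $L_S$ be the leakage of the block when only the servers in $S$ are observed. This set function is nonnegative, monotone and subadditive. We must bound $L_{[M]}$.

Draw $M$ indices independently and uniformly from $[M]$. For each draw, reveal the index $i$ together with an independent sample from $p_x(\cdot\mid q_i)$. These observations are i.i.d. with PMF $p_x(y,k\mid q_i)/M$ on triples $(i,y,k)$. The classes in Lemma 4 do not depend on $q$, so their brackets combine into brackets of Hellinger size at most $\epsilon$ for this PMF. By Lemma 3, the leakage $L'$ of this experiment satisfies $L'\lesssim M^{1/3}$.

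Let $S$ be the set of indices drawn. Discarding repeated indices and applying Jensen's inequality gives
$$L'\ge\log\mathbb E\,e^{L_S}\ge\mathbb E\,L_S .$$
Since $\mathbb E|S|\ge(1-1/e)M$, we have $\mathbb P(|S|\ge M/2)\ge1-2/e>1/4$.

Given $|S|=j\ge M/2$, the set $S$ is uniform among sets of size $j$, and its complement is uniform among sets of size $M-j\le j$. Monotonicity shows that the conditional mean of $L_S$ is at least that of $L_{[M]\setminus S}$. By subadditivity, it is therefore at least $L_{[M]}/2$.

It follows that $L_{[M]}\le8L'\lesssim M^{1/3}$, which proves Lemma 2. ∎
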